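# The limits of small initialization in low-tubal-rank tensor recovery: a sharp t-RIP threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized gradient descent (FGD) from a small initialization can recover a tensor $\mathcal X_\star\in\mathbb R^{n\times n\times k}$ of tubal-rank $r$ without being told $r$, provided that the measurements have a small t-RIP constant $\delta$. We determine how small $\delta$ must be when the tubes are long and the factor has full width. The threshold is $(1+o(1))\sqrt{2r+1}/\Gamma$, where $\Gamma$ is an explicit functional of the Fourier spectrum of $\mathcal X_\star$. This holds target by target whenever $\Gamma\gg r^2\sqrt k$ and $n$ is large.

Over all targets of tubal-rank $r\ll\sqrt k$, the threshold is $(1+o(1))\sqrt{4r+2}/(kr)$, whereas tubal nuclear norm minimization tolerates $\delta\asymp1/\sqrt k$. For fixed $r$ and condition number $\kappa$, it has order $1/\sqrt{k\min\{k,1+\log\kappa\}}$. Below the threshold, early-stopped FGD satisfies a noisy error bound free of $\kappa$. Above it, FGD can fit noiseless data exactly while missing part of the target at every iteration.

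## 1 Introduction

The t-product (Kilmer & Martin, 2011) treats an $n\times n\times k$ tensor as $k$ matrices, one for each frequency along the third mode. The tubal-rank is the largest of their ranks. In low-tubal-rank recovery one observes $y=\mathfrak M(\mathcal X_\star)+\xi\in\mathbb R^m$, where $\mathfrak M$ is linear, $\xi$ is noise, and $\mathcal X_\star$ is symmetric positive semi-definite of tubal-rank at most $r$. FGD is gradient descent on

$$f(\mathcal U)=\frac1{4m}\|y-\mathfrak M(\mathcal U*\mathcal U^\top)\|^2,\qquad \mathcal U\in\mathbb R^{n\times R\times k}.\tag{1}$$

Liu et al. (2026) showed that a small initialization and early stopping make the error independent of $R$. Their theorem assumes the tensor restricted isometry property (t-RIP) with $\delta\lesssim1/(\kappa^4\sqrt{kr})$. When the rank is known, a fixed $\delta$ already gives a strict-saddle landscape (Agyei-Kodie et al., 2026). The two conditions are far apart for long, smooth tubes, whose decaying spectra make both $k$ and $\kappa$ large. We therefore ask: ***how does the isometry that small initialization needs depend on the tube length, and on how the target is spread over the frequencies?***

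We find that ***it is governed by one number, the total residual that FGD carries while it learns the target.*** Let $X_\star$ be the block diagonal Fourier form of $\mathcal X_\star$, and let $X_\star^{\le\lambda}$ keep only its eigenvalues that are at most $\lambda$. Define

$$\Gamma_\nu=\int_0^{1/\nu}\big\|X_\star^{\le1/\tau}\big\|_F\,d\tau,\qquad \Gamma=\lim_{\nu\downarrow0}\Gamma_\nu\le kr.\tag{2}$$

A flat spectrum has $\Gamma=\sqrt{kr}$. A geometrically decaying one has $\Gamma\asymp kr$. We take $R\ge n$, the choice that uses no rank information, and make three contributions.

**Recovery below the threshold.** If $\delta$ is slightly below $\sqrt{2r+1}/\Gamma_\nu$ and $\delta\lesssim1/\sqrt{kr^3}$, then FGD reaches error $O(\sqrt r\,\nu)$. Here $\nu$ is any level above the noise.

**Failure above the threshold.** For every target with a large enough kernel, we construct measurements with $\delta$ slightly above $\sqrt{2r+1}/\Gamma_\nu$ on which FGD never learns the eigenvalues below $\nu$.

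**Separation from convex recovery.** At tubal-rank one, FGD recovers all targets precisely up to $\delta\sim\sqrt6/k$. The convex program does so for every $\delta\le1/(4\sqrt k)$.

### 1.1 Related works

| Result | Sufficient $\delta$ | Converse | Error |
|---|---|---|---|
| Liu et al. (2026), $R\ge r$ | $c/(\kappa^4\sqrt{kr})$ | none | $\sqrt r\kappa^2\lVert\mathcal E\rVert$ |
| Ours, $R\ge n$, given $\kappa$ | $c/\sqrt{k(r^3+\log\kappa)}$ | up to constants if $r^3\le1+\log\kappa\le kr$ | $\sqrt r\lVert\mathcal E\rVert$ |
| Ours, $R\ge n$, $\Gamma\gg r^2\sqrt k$ | $(1-o(1))\sqrt{2r+1}/\Gamma$ | exact leading constant | $\sqrt r\lVert\mathcal E\rVert$ |

*Table 1: Guarantees for FGD with small initialization, where $\mathcal E=\mathfrak M^*(\xi)/m$.*

**Small initialization.** Matrix guarantees go back to Li et al. (2018) and Stöger & Soltanolkotabi (2021). Jin et al. (2023) describe how eigenvalues are learned one after another. Li et al. (2021) show that gradient flow need not minimize the nuclear norm. Karnik et al. (2024) and Liu et al. (2026) treat tubal tensors, and Chen & Zhang (2026) give local rates in the asymmetric case. The isometry conditions in this literature are sufficient conditions that deteriorate polynomially in $\kappa$. From Wind (2023) we borrow the idea of interpolating the iterates by a perturbed flow. We also use classical comparison arguments for Riccati equations (Reid, 1972).

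**Isometry in levels.** Zhang et al. (2020) analyze the convex program under t-RIP. The t-RIP is a matrix analogue of the RIP in levels of Bastounis & Hansen (2017), who showed that $\ell_1$ recovery needs a constant that decays with the number of levels. Our counterexample for flat spectra is a dynamical counterpart of theirs. The further loss from $1/\sqrt k$ to $1/k$ has no convex counterpart.

## 2 Preliminaries

For a real tensor $\mathcal Z$, the plain letter $Z=\operatorname{diag}(Z^{(1)},\dots,Z^{(k)})$ denotes its Fourier transform along the third mode. The slice $Z^{(1)}$ is real, and slices $j$ and $k+2-j$ are conjugate. The t-product becomes the matrix product, and $\mathcal Z^\top$ becomes $Z^*$. The norms satisfy $\|\mathcal Z\|=\|Z\|$ and $\|\mathcal Z\|_F=\|Z\|_F/\sqrt k$, and the tubal nuclear norm is $\|Z\|_*$.

Let $\mathbb H$ be the space of Fourier forms of symmetric tensors. We use $\langle Y,Z\rangle=\operatorname{Re}\operatorname{tr}Y^*Z$ and $\{Y,Z\}=YZ+ZY$, and write $\mathbf 1(Z\le\lambda)$ for spectral projections. The condition number $\kappa$ is the square root of the ratio of the extreme nonzero eigenvalues of $X_\star$. Throughout, $q=2r+1$, and we rescale so that $\|\mathcal X_\star\|=1$.

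## 3 Main results

### 3.1 Factorized gradient descent and t-RIP

**Definition 1.** The map $\mathfrak M$ satisfies the $(q,\delta)$ t-RIP if $\big|\|\mathfrak M(\mathcal Z)\|^2/m-\|\mathcal Z\|_F^2\big|\le\delta\|\mathcal Z\|_F^2$ for every $\mathcal Z$ of tubal-rank at most $q$.

Let $\mathsf H:\mathbb H\to\mathbb H$ be $\mathfrak M^*\mathfrak M/m$ followed by symmetrization. Let $E$ be the Fourier form of the symmetric part of $\mathcal E$. FGD with step size $\eta$ reads

$$U_{\ell+1}=(I+\eta G_\ell)U_\ell,\qquad G_\ell=\mathsf H(X_\star-X_\ell)+E,\qquad X_\ell=U_\ell U_\ell^*.\tag{3}$$

We take $R\ge n$ and $\mathcal U_0=\alpha\,\Xi$, where $\Xi$ has independent $\mathcal N(0,1/R)$ entries.

### 3.2 Theoretical guarantees

**Theorem 1 (Recovery).** For each $\varepsilon\in(0,1/40]$ there are $c,C,C'>0$, depending only on $\varepsilon$, with the following property. Let $\nu\in(0,1]$ satisfy $\nu\ge\|\mathcal E\|$. Assume that $\mathfrak M$ satisfies the $(q,\delta)$ t-RIP and that

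$$\delta\le\min\Big\{(1-20\varepsilon)\frac{\sqrt q}{\Gamma_\nu},\ \frac c{\sqrt{kr^3}}\Big\},\qquad \eta\le c\delta,\qquad \alpha\le\Big(\frac\nu{2nk}\Big)^{C'r}.$$

Then, with probability at least $1-\alpha^{\varepsilon/2}$,

$$\|\mathcal X_{\hat\ell}-\mathcal X_\star\|_F\le C\sqrt r\,\nu,\qquad\text{where }\hat\ell=\Big\lfloor\frac{\varepsilon\log(1/\alpha)}{\eta\nu}\Big\rfloor.$$

**Remark 1 (Comparison with Liu et al., 2026).** The error has no factor $\kappa^2$, and the smallest eigenvalue need not exceed the noise. Up to constants, our condition on $\delta$ is weaker than theirs once $\kappa^4\ge r$. Their theorem is not superseded when $R<n$, or when $\kappa^4\ll r$.

**Theorem 2 (Failure).** Suppose $X_\star$ has $d$ distinct nonzero eigenvalues. Let $\nu$ exceed the smallest of them and equal none of them. Put $\delta_0=\sqrt q/\Gamma_\nu$, and let $s\ge1$ be an integer with $n\ge r+(d+2)s$.

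There is a map $\mathfrak M$ satisfying the t-RIP of order $q$ with constant $\delta_0+\max\{\delta_0^2,q/s\}$ for which the following holds without noise, for almost every $\Xi$ and every $\varepsilon>0$. If $\alpha$ is sufficiently small and $\eta\le\eta_0(\alpha)$, then $f(\mathcal U_\ell)\to0$, but

$$\inf_{\ell\ge0}\|\mathcal X_\ell-\mathcal X_\star\|_F\ge(1-\varepsilon)\|\mathcal X_\star^{\le\nu}\|_F.$$

The same is true of gradient flow.

**Remark 2 (Flat spectra).** Take $kr$ equal eigenvalues, $\nu=2$ and $s\asymp r\sqrt k$. Then $\kappa=1$ and $\delta=O(1/\sqrt k)$, yet no iterate is noticeably better than the zero tensor. No stopping rule can help. Thus the factor $1/\sqrt k$ in Liu et al. (2026) is necessary, and a condition of the form $\delta\le c\kappa^{-4}r^{-1/2}$ (Karnik et al., 2024, Theorem 3.1) requires $c$ to depend on $k$.

Let $\delta_\star(\mathcal X_\star)$ be the supremum of those $\delta<1$ for which every noiseless $(q,\delta)$ t-RIP map gives, almost surely,

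$$\lim_{\alpha\to0}\ \limsup_{\eta\to0}\ \inf_\ell\|\mathcal X_\ell-\mathcal X_\star\|_F=0.$$

**Corollary 1 (Sharp thresholds).** Let $R\ge n\ge4(kr)^3$.

1. If $\Gamma/(r^2\sqrt k)\to\infty$, then $\delta_\star=(1+o(1))\sqrt{2r+1}/\Gamma$.
2. If $k/r^2\to\infty$, the infimum of $\delta_\star$ over all targets is $(1+o(1))\sqrt{4r+2}/(kr)$.
3. Put $D=\min\{kr,1+\log\kappa\}$. The infimum over targets of condition number at most $\kappa$ lies between $c/\sqrt{k(D+r^3)}$ and $C/\sqrt{kD}$.

**Proposition 1 (Convex recovery).** If $\delta\le1/(4\sqrt k)$ and there is no noise, then $\mathcal X_\star$ is the unique symmetric tensor of least tubal nuclear norm that fits the data.

This is the standard null space argument, included for comparison.

### 3.3 Proof sketch

Put $L=\log(1/\alpha)$ and measure time by $t=\eta\ell$. An eigenvalue $\lambda$ is learned near time $L/\lambda$. Hence the residual at time $\tau L$ is about $X_\star^{\le1/\tau}$, and its norm integrates to $\Gamma L$.

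**I. Accumulation.** The measurements leak this residual into other slices. The t-RIP tests only $q$ directions per slice. The leak can therefore amplify arbitrarily many directions of one slice, each at rate $\delta/\sqrt q$ times the residual norm. Starting from size $\alpha$, they reach size one when $\delta\Gamma/\sqrt q=1$. In our construction the leaks from different eigenvalues do not commute, so each passes its gain to the next.

**II. Absorption.** Once these directions are large, they form a slice of high rank, on which the t-RIP says little. That slice explains the remaining data before the remaining eigenvalues can grow.

For Theorem 1 we must show that no leak does appreciably better. The main difficulty is that a leak can also shrink signal directions, which prolongs the residual and hence the leak. Lemma 3 shows that this delay is of lower order.

## 4 Conclusion

The isometry needed by small initialization is set by the integrated residual $\Gamma$. For long tubes with spread spectra, this is stricter than what convex recovery needs, by a factor of up to order $\sqrt k$ at fixed $r$.

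The threshold concerns worst-case t-RIP maps and is not a sample lower bound for Gaussian measurements. We have not treated $R<n$, or found the exact threshold when $\Gamma=O(r^2\sqrt k)$. In Theorem 2 the step size is chosen after $\alpha$.

---

## A Additional preliminaries

Define

$$\|Z\|_{(r)}^2=\sum_j\|Z^{(j)}\|_{(r)}^2,\qquad \|Z^{(j)}\|_{(r)}^2=\sum_{i\le r}\sigma_i(Z^{(j)})^2.$$

The dual norm on $\mathbb H$ is $[Z]=\inf\sum_a\|Z_a\|_F$, the infimum being over decompositions $Z=\sum_aZ_a$ into elements of tubal-rank at most $r$. Thus $\|Z\|_{(r)}\le\|Z\|_F\le[Z]$, with equality at tubal-rank at most $r$.

Grouping eigenvalues in blocks of $r$ gives $[Z]\le\sqrt p\|Z\|_F$ at tubal-rank at most $pr$. If each slice has at most $pr$ singular values above $\beta$, the same grouping gives

$$[Z]\le p\|Z\|_{(r)}+n\sqrt k\beta.\tag{4}$$

If all linear combinations of $Y,Z\in\mathbb H$ have tubal-rank at most $q$, polarization of the t-RIP gives

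$$|\langle Y,(\mathsf H-I)Z\rangle|\le\delta\|Y\|_F\|Z\|_F.\tag{5}$$

Consequently $\|(\mathsf H-I)Z\|_{(r)}\le\delta[Z]$ for all $Z\in\mathbb H$.

**Lemma 1.** Let $X\succeq0$ solve $\dot X=\{S+W(t),X\}-2X^2$ on $[t_0,t_1]$, with $S,W$ Hermitian. Suppose $S$ has no eigenvalue in $(\theta-\gamma,\theta+\gamma)$, where $\theta,\gamma>0$, and put $P=\mathbf 1(S>\theta)$. Let $a\in(0,1]$ and an orthogonal projection $D$ satisfy

$$\|W\|\le\frac{\gamma\sqrt a}4,\qquad \log\frac1a\le\gamma(t_1-t_0),\qquad X(t_0)\succeq\gamma e^{-2\theta(t_1-t_0)}(I-D).$$

If $Q=\mathbf 1(X(t_1)\le\lambda)$, then $QPQ$ has at most $4\operatorname{tr}(DP)$ eigenvalues above $a+4\lambda/\gamma$.

*Proof.* Let $B=\sigma_+P-\sigma_-(I-P)$, where

$$\sigma_+(t)=\frac\gamma4e^{2\theta(t-t_1)},\qquad \sigma_-(t)=\sigma_+(t)\,a^{(t-t_0)/(t_1-t_0)}.$$

Conjugate $N=\{S+W,B\}-2B^2-\dot B$ by $|B|^{-1/2}$. The part $\{S,B\}-\dot B$ becomes at least $\gamma I$. The parts $2B^2$ and $\{W,B\}$ each get norm at most $\gamma/2$. Hence $N\succeq0$.

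The difference $V=X-B$ satisfies $\dot V=\{S+W-X-B,V\}+N$. Therefore $V(t_1)\succeq\Phi V(t_0)\Phi^*$ for some invertible $\Phi$, and $V(t_1)$ has no more negative eigenvalues than $V(t_0)$.

Since $\|Pv\|^2\le2\|PDv\|^2+2\|(I-D)v\|^2$ for every $v$,

$$V(t_0)/\sigma_+(t_0)\succeq4(I-D)-(2P-I)\succeq D-4DPD.$$

The last matrix has at most $4\operatorname{tr}(DP)$ negative eigenvalues. Finally, $QV(t_1)Q\preceq\lambda Q-\frac\gamma4(QPQ-aQ)$, which gives the claim. ∎

## B Proof of Theorem 1

### B.1 Analysis of the trajectory

Constants are fixed in this order: $\varepsilon$; the constant $C_0$ of Lemma 4; $K=\lceil C_0/\varepsilon\rceil$; a small $\zeta$; and finally $c\ll\zeta^2$ and $C'$. A generic $C$ depends only on $\varepsilon$ and $K$. Put

$$L=\log\frac1\alpha,\quad T=\frac{\varepsilon L}\nu,\quad\beta=\alpha^\varepsilon,\quad A=\frac{\zeta L}{r\log T},\quad\varrho=\min\{r,k\}.$$

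The assumption on $\alpha$ gives $\log T\ge1$, $A\ge\zeta^{-2}$ and $\beta\le\min\{\nu/n,1/T\}$. Since $\Gamma_\nu\le kr$, the assumption on $\delta$ gives

$$(1+10\varepsilon)\delta\Gamma_\nu\le\min\{(1-10\varepsilon)\sqrt q,\sqrt{3\varrho}\},\qquad\delta r\sqrt k\le\zeta.\tag{6}$$

The only use of randomness is the event

$$\alpha^{2+2\varepsilon}I\preceq X_0\preceq\alpha^{2-\varepsilon}I.\tag{7}$$

Markov's inequality for $\operatorname{tr}X_0$ bounds the failure probability of the upper bound by $nk^2\alpha^\varepsilon$.

For the lower bound, each slice of $U_0$ is $\alpha\sqrt{k/R}$ times a standard real or complex Gaussian matrix. The least singular value of that matrix is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Such a squared distance is distributed as $\chi^2_p$ or $\chi^2_{2p}/2$, with $p=R-n+1\ge R/n$. It falls below $xp$ with probability at most $\sqrt{ex}$. Taking $x=n^2\alpha^{2\varepsilon}$ shows that (7) fails with probability at most $3n^2k^2\alpha^\varepsilon\le\alpha^{\varepsilon/2}$.

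For $t=\eta\ell+\theta$ with $0\le\theta<\eta$, put $U(t)=(I+\theta G_\ell)U_\ell$, $X=UU^*$ and $\Delta=X_\star-X$. Then $\dot U=\tilde GU$, where $\tilde G=G_\ell(I+\theta G_\ell)^{-1}$. Define

$$S=X_\star+E,\qquad W=\tilde G-S+X,\qquad g^2=\langle\Delta,\mathsf H\Delta\rangle+2\langle E,\Delta\rangle+C_1kr\nu^2,$$

with $C_1$ large in terms of $K$. Then $\dot X=\{S+W,X\}-2X^2$. Also $S+\nu I\succeq0$, $\|S\|\le2$, and each slice of $S$ has at most $r$ eigenvalues above $\nu$.

On each step $X(t)$ is a Hermitian polynomial in $t$, so it has analytic eigenvalues $x_i$ and orthonormal eigenvectors $u_i$ (Rellich's theorem; Kato, 1966, Chapter II). Thus, for almost every $t$,

$$\frac d{dt}\log x_i=2u_i^*(S+W)u_i-2x_i.\tag{8}$$

Let $t_*\le T$ be maximal such that the following hold on $[0,t_*]$:

- **(H1)** $\|X\|\le4$, and each slice of $X$ has at most $Kq$ eigenvalues above $\beta$.
- **(H2)** $\delta tg(t)\le\zeta^2L/r$ and $\int_0^t\|W\|_{(r)}\le2\sqrt\varrho L$.

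The next four lemmas concern $[0,t_*]$, and unmarked integrals are over this interval.

**Lemma 2.** Under (H1), $X\succ0$, and $W$ and $g$ are well defined. Moreover

$$g\asymp[\Delta]+\sqrt{kr}\,\nu\le C\sqrt{kr},\qquad\|W-(\mathsf H-I)\Delta\|_{(r)}\le C\eta g,\qquad\operatorname{tr}(\tilde GX\tilde G)\le-g\dot g.$$

In particular $\|W\|_{(r)}\le C\delta g$, so (H2) gives $\|W(t)\|\le\zeta L/(rt)$.

Put $w_j=\int\|W^{(j)}\|_{(r)}$, $L'=(1+4\varepsilon)L$ and $L_j=L'+w_j/\sqrt r$. Minkowski's inequality gives $\sum_jw_j^2\le4\varrho L^2$, and hence $L_j\le4L$.

**Lemma 3.** Let $D_j(t)=\mathbf 1(X^{(j)}(t)<e^{-2L_j})$ and $d_j=\operatorname{tr}D_j(S^{(j)}+\nu I)$. Then $\int d_j\le\sqrt r\,w_j$.

Next put $\chi=(1+\varepsilon)/(1-3\varepsilon)$ and

$$Q=\mathbf 1(X\le A/t),\qquad S_\flat=S\,\mathbf 1(S>2\nu),\qquad Y=Q\,S_\flat\mathbf 1(S\le\chi L'/t)\,Q.$$

The matrix $Y$ has tubal-rank at most $r$. It contains the eigenvalues whose learning time has not yet come.

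**Lemma 4.** With constants depending only on $\varepsilon$,

$$\int\operatorname{tr}(QS_\flat)^{(j)}\le C_0rL,\qquad t\|QS_\flat Q\|_F\le C\sqrt{kr}L,\tag{9}$$

$$\int\|Y\|_F\le\big((1+10\varepsilon)\Gamma_\nu+\sqrt{kr}\big)L,\qquad\int\|QS_\flat Q-Y\|_F\le C(\zeta\Gamma_\nu+r\sqrt k)L.\tag{10}$$

**Lemma 5.** We have

$$tg(t)\le C\sqrt{kr}L,\qquad\int g\le C(\Gamma_\nu+r\sqrt k)L,\qquad\int[\Delta-Y]\le C(\zeta\Gamma_\nu+r\sqrt k)L.$$

### B.2 Proof of the theorem

We show that (H1) and (H2) hold strictly on $[0,t_*]$. Write $W=(\mathsf H-I)Y+W'$. Lemmas 2 and 5, together with (6), give

$$\int\|W'\|_{(r)}\le\delta\int[\Delta-Y]+C\eta\int g\le C\zeta\sqrt\varrho L.\tag{11}$$

By (6) and (10), $\int\|W\|_{(r)}\le(\sqrt3+C\zeta)\sqrt\varrho L$. By Lemma 5, $\delta tg\le CcL/r$. So (H2) is strict. Also $\|W\|\le C\delta\sqrt{kr}\le1$, so (8) gives $\|X\|\le3$.

It remains to count the large eigenvalues in a slice $j$. We may assume $n>Kq$. Let $P$ be a projection of rank at most $q$ in this slice, real if the slice is real. Extend it to an element of $\mathbb H$ supported on slice $j$ and its conjugate.

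Inequality (5) applies to this extension and the part of $Y$ outside these slices. For the rest of $W$, split $P$ into three projections of rank at most $r$. This yields

$$\operatorname{tr}(PW^{(j)})\le\sqrt q\,\delta\|Y\|_F+3\sqrt r\big(\sqrt2\,\delta\|Y^{(j)}\|_F+\|W'\|_{(r)}\big).\tag{12}$$

By (6) and (9)–(11), the right side integrates to at most $q(1-10\varepsilon)L+C\zeta rL\le q(1-9\varepsilon)L$.

Clip the $Kq$ largest eigenvalues of $X^{(j)}$ to $[\alpha^{2-\varepsilon},\beta]$, and let $\Theta$ be the sum of $\log(x/\alpha^{2-\varepsilon})$ over the clipped values $x$. Then $\Theta(0)=0$. By (8), $\dot\Theta\le2\operatorname{tr}Q'(S+W)^{(j)}$ for a projection $Q'\preceq Q^{(j)}$ of rank at most $Kq$. Use $S\preceq S_\flat+2\nu I$, and apply (12) to $K$ pieces of $Q'$. We obtain

$$\Theta\le2C_0rL+4Kq\varepsilon L+2Kq(1-9\varepsilon)L\le Kq(2-12\varepsilon)L.$$

If $Kq$ eigenvalues were at least $\beta$, then $\Theta$ would equal $Kq(2-2\varepsilon)L$. So (H1) is strict too.

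By continuity $t_*=T$. Since $T/2\le\eta\hat\ell\le T$, Lemmas 2 and 5 give $\|X_{\hat\ell}-X_\star\|_F\le C\sqrt{kr}\,\nu$. Dividing by $\sqrt k$ finishes the proof. ∎

### B.3 Proof of Lemma 2

By (4), $[\Delta]\le C\|\Delta\|_{(r)}+\sqrt k\,\nu\le C\sqrt{kr}$. Also

$$\big|g^2-\|\Delta\|_F^2-C_1kr\nu^2\big|\le\delta[\Delta]^2+2\sqrt{kr}\,\nu[\Delta].$$

This proves the estimate for $g$. It follows that $\|G_\ell\|_{(r)}\le Cg(\eta\ell)$ and $\|G_\ell\|\le6$. Hence $I+\theta G_\ell$ is invertible and $X\succ0$.

Split $U$ into a part of tubal-rank at most $Kq$ and norm at most $2$, and a part of norm at most $\sqrt\beta\le n^{-1/2}$. Using this in $\dot U=G_\ell U_\ell$ and $\dot X=\dot UU^*+U\dot U^*$ gives

$$\|\dot U\|_F\le C\|G_\ell\|_{(r)},\qquad[\dot X]\le C\|\dot U\|_F.$$

Thus $[X-X_\ell]\le C\eta\|\dot U\|_F\le C\eta g(\eta\ell)$, and therefore $g(\eta\ell)\le Cg(t)$. The estimate for $W$ follows from

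$$W-(\mathsf H-I)\Delta=\mathsf H(X-X_\ell)-\theta G_\ell^2(I+\theta G_\ell)^{-1}.$$

Finally, $\langle G_\ell,\dot X\rangle=2\langle\dot U,(I+\theta G_\ell)\dot U\rangle$. Therefore

$$2g\dot g=-2\langle G_\ell,\dot X\rangle+2\langle\mathsf H(X-X_\ell),\dot X\rangle\le-(4-C\eta)\|\dot U\|_F^2\le-2\operatorname{tr}(\tilde GX\tilde G).\qquad∎$$

### B.4 Proof of Lemma 3

Let $x_1\le\dots\le x_r$ be the smallest eigenvalues of $X^{(j)}$. Put

$$\Psi=\sum_{i\le r}\log_+\big(\alpha^{2+2\varepsilon}e^{-4\nu t}/x_i\big),$$

so that $\Psi(0)=0$. Let $D'$ project onto the eigenvectors whose terms are positive. Their eigenvalues are below $\nu$, so (8) gives

$$\dot\Psi+2\operatorname{tr}D'(S^{(j)}+\nu I)\le2\sqrt r\,\|W^{(j)}\|_{(r)}.$$

Both $\Psi$ and the trace are nonnegative. Hence $\int\operatorname{tr}D'(S^{(j)}+\nu I)\le\sqrt r\,w_j$ and $\Psi\le2\sqrt r\,w_j$.

Since $\nu t\le\varepsilon L$, the second bound gives $x_r>e^{-2L_j}$. Every eigenvalue below $e^{-2L_j}$ therefore contributes a positive term to $\Psi$. So $D_j\preceq D'$. ∎

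### B.5 Proof of Lemma 4

For $b\ge0$ let $\mu_b=2\nu(1+\varepsilon)^b$, $P_b=\mathbf 1(\mu_b<S\le\mu_{b+1})$ and $N_b=\operatorname{tr}P_b$. Only indices with $\mu_b<2$ matter, and there are at most $C\log T$ of them.

By Weyl's inequality, $X_\star$ has at least $N_b$ eigenvalues in $(\mu_b/2,2\mu_b]$. So the integrand in (2) is at least $\mu_b\sqrt{N_b}/2$ on $[1/(2\mu_{b+1}),1/(2\mu_b)]$. Hence

$$\sum_b\sqrt{N_b}\le C\Gamma_\nu.\tag{13}$$

Fix $j$ and $t$. Let $\bar d_j(t)$ be the average of $d_j$ over $[\varepsilon t,2\varepsilon t]$, and choose $t_0$ in that interval with $d_j(t_0)\le\bar d_j(t)$. By Lemma 3, both $t\bar d_j(t)$ and $\int\bar d_j$ are at most $\sqrt r\,w_j/\varepsilon$.

Consider $b$ with $(1-3\varepsilon)\mu_bt\ge L_j$. The interval $((1-\varepsilon)\mu_b,\mu_b)$ contains at most $r$ eigenvalues of $S^{(j)}$. It therefore contains a spectral gap of half-width $\gamma=\varepsilon\mu_b/(4r)$, with centre $\theta$. Apply Lemma 1 on $[t_0,t]$ with $D=D_j(t_0)$ and

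$$a=\Big(\frac{16\zeta L}{\varepsilon^2\mu_bt}\Big)^2\le1.$$

Its three hypotheses hold because

- $\|W\|\le\zeta L/(r\varepsilon t)=\gamma\sqrt a/4$ on $[t_0,t]$;
- $\log(1/a)\le2/\sqrt a\le\gamma t/2$, as $\zeta L\ge r$;
- $\theta(t-t_0)\ge L_j$ and $\gamma\le1$.

The projection $P$ of that lemma dominates $P_b^{(j)}$. Hence all but $4\operatorname{tr}\big(D_j(t_0)\mathbf 1(S^{(j)}>(1-\varepsilon)\mu_b)\big)$ eigenvalues of $\mu_{b+1}(QP_bQ)^{(j)}$ are at most

$$\phi_b(t)=C\Big(\frac{\zeta^2L^2}{\mu_bt^2}+\frac{rA}t\Big)\mathbf 1(\mu_bt\ge L).$$

Each exceptional eigenvalue is at most $\mu_{b+1}$. Summing a geometric series over $b$ bounds their total by $Cd_j(t_0)$. Direct computation gives

$$\int\phi_b\le C\zeta L,\qquad t\sum_b\phi_b(t)\le C\zeta L.$$

Every eigenvalue of $S_\flat^{(j)}$ above $\chi L_j/t$ lies in a bin of the kind just treated. Consequently

$$0\preceq QS_\flat Q-Y\preceq Z_{\rm late}+Z_{\rm exc}+\sum_bZ_b,$$

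where the block diagonal, positive semi-definite terms on the right satisfy the following bounds.

- $Z_{\rm late}^{(j)}$ comes from eigenvalues in $(\chi L'/t,\chi L_j/t]$. It has rank at most $r$ and norm at most $CL/t$. Also $\int\operatorname{tr}Z_{\rm late}^{(j)}\le r\chi(L_j-L')=\chi\sqrt r\,w_j$.
- $\operatorname{tr}Z_{\rm exc}^{(j)}\le C\bar d_j(t)$.
- $\|Z_b\|\le\phi_b(t)$ and $\operatorname{rank}Z_b^{(j)}\le\operatorname{rank}P_b^{(j)}$.

In addition, $\|Y\|\le\chi L'/t$ and $\int\operatorname{tr}Y^{(j)}\le\chi rL'$.

Taking traces, with $w_j\le2\sqrt rL$, gives the first bound in (9). Taking Frobenius norms, with $\sum_jw_j^2\le4kL^2$, gives the second. The second bound in (10) follows from (13) and $\sqrt r\sum_jw_j\le2r\sqrt kL$. None of these constants involves $K$.

Finally put $L''=\chi L'+\varepsilon L\le(1+10\varepsilon)L$. Since $\nu\le\varepsilon L/t$, Weyl's inequality gives

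$$\|Y\|_F\le\|X_\star^{\le L''/t}\|_F+\sqrt{kr}\,\nu.$$

Integrating proves the first bound in (10). ∎

### B.6 Proof of Lemma 5

We have the identity

$$\Delta-QS_\flat Q=(\tilde G-Q\tilde GQ)+Q(S-S_\flat-X+W)Q-E-W.$$

Lemma 2 gives $\|\tilde G(I-Q)\|_F^2\le-tg\dot g/A$. Hence $\|\tilde G-Q\tilde GQ\|_F\le2\zeta(g-t\dot g)$.

Put $h_0(t)=\sqrt{kr}\,(\nu+\min\{4,A/t\})$. Both $th_0$ and $\int h_0$ are at most $2\sqrt{kr}L$. Applying (4) to the left side of the identity gives

$$[\Delta-QS_\flat Q]\le C\zeta(g-t\dot g)+Ch_0.\tag{14}$$

Let $h=\|QS_\flat Q\|_F+h_0$. Since $\zeta$ is small and $\dot g\le0$, Lemma 2 and (14) imply $2g+t\dot g\le Ch$.

Integrating this gives $\int g\le C\int h$. Multiplying by $t$ before integrating gives $tg(t)\le C\sup_{u\le t}uh(u)$. Lemma 4 now yields the first two claims. The third follows from (10), (14) and $\int(-t\dot g)\le\int g$. ∎

## C Proof of Theorem 2

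Auxiliary notation in this section is independent of Appendix B.

### C.1 The measurements

Let $\lambda_1,\dots,\lambda_d$ be the distinct nonzero eigenvalues of $X_\star$, with spectral projections $P_i$ and multiplicities $N_i$. In the kernel of the real slice $X_\star^{(1)}$ choose a copy of $\mathbb R^{d+1}\otimes\mathbb R^s$, which we call the reservoir. Index $\mathbb R^{d+1}$ by $0,\dots,d$. Let $P_0$ project onto the rest of $\ker X_\star$, so that $\operatorname{tr}P_0\ge ks$.

Let $\Pi$ be the orthogonal projection onto

$$\mathbb B=\Big\{\sum_{i=0}^dz_iP_i+x\otimes I_s:\ z_i\in\mathbb R,\ x=x^\top\Big\}.$$

The space $\mathbb B$ contains $I$ and is closed under $\{\cdot,\cdot\}$. The map $\Pi$ takes normalized partial traces, so it preserves positive semi-definiteness.

With $\omega=1/\Gamma_\nu$, define

$$J(v)=\begin{pmatrix}0&v^\top\\v&0\end{pmatrix},\qquad B_i=\frac{P_i}{\sqrt{N_i}}+\omega J(e_i)\otimes I_s,\qquad\mathsf H=I-\Pi+\sum_{i=1}^d\langle B_i,\cdot\rangle B_i.$$

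This $\mathsf H$ is a positive semi-definite operator on all real tensors, and it preserves symmetry. Choose $\mathfrak M$ with $\mathfrak M^*\mathfrak M/m=\mathsf H$.

To check the t-RIP, let $Z$ have tubal-rank at most $q$. Let $Z'$ be its compression to the reservoir, and put

$$Z''=P_0ZP_0,\qquad u_i=\langle P_i,Z\rangle/\sqrt{N_i},\qquad v_i=\langle J(e_i)\otimes I_s,Z\rangle.$$

We have $\|Z'\|_*\le\sqrt q\|Z'\|_F$ and $\|Z''\|_*\le\sqrt{kq}\|Z''\|_F$. Since $\|J(v)\|=|v|$, it follows that

$$|v|\le\sqrt q\|Z'\|_F,\qquad0\le\|\Pi Z\|_F^2-|u|^2\le\frac qs\big(\|Z'\|_F^2+\|Z''\|_F^2\big).$$

Now $\langle Z,(\mathsf H-I)Z\rangle=|u+\omega v|^2-\|\Pi Z\|_F^2$, and $|u|^2+\|Z'\|_F^2+\|Z''\|_F^2\le\|Z\|_F^2$. Hence

$$-(\delta_0+q/s)\|Z\|_F^2\le\langle Z,(\mathsf H-I)Z\rangle\le(\delta_0+\delta_0^2)\|Z\|_F^2.$$

### C.2 Reduction to a structured flow

Fix $\Xi$ with Fourier slices of full row rank, which holds almost surely. Then $a_-\alpha^2I\preceq X(0)\preceq a_+\alpha^2I$ for some $a_\pm>0$. Constants may now depend on the instance and on $\Xi$, but not on $\alpha$ or $t$.

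We first study the flow $\dot U=GU$, where $G=\mathsf H(X_\star-X)$. Put

$$\rho_i=\langle B_i,X_\star-X\rangle,\qquad M=\Pi X+\sum_i\rho_iB_i\in\mathbb B,\qquad g^2=\|X-\Pi X\|_F^2+|\rho|^2.$$

Then $G=M-X$ and $-g\dot g=2\operatorname{tr}(GXG)$. In particular $G$ is bounded, so the flow exists for all time. Also $g>0$, since an equilibrium cannot be reached in finite time.

The matrix $X$ solves $\dot X=\{M,X\}-2X^2$. Let $X^\pm\in\mathbb B$ solve the same equation, with the same $M(t)$, from $a_\pm\alpha^2I$. The three inverses solve the linear equation $\dot V=-\{M,V\}+2I$. Variation of constants gives

$$X^-\preceq X\preceq X^+\preceq(a_+/a_-)X^-.$$

Put $e(t)=\operatorname{tr}(X-X^-)$. The nonnegative function $\log\det X-\log\det X^-$ has derivative $-2e$. Therefore

$$\int_0^\infty e\,dt\le C,\qquad|\rho|\le g\le\sqrt{|\rho|^2+e^2}.\tag{15}$$

Let $z_i^\pm$ be the coefficient of $P_i$ in $X^\pm$, and let $x\otimes I_s$ be the reservoir part of $X^-$. The matrix $\Pi X-X^-$ lies between $0$ and $CX^-$ and has norm at most $e$. Hence $z_0^\pm\le C\alpha^2$, and for $i\ge1$,

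$$\frac d{dt}\log z_i^-\le2(|\rho|+e),\qquad\dot x=\{\omega J(\rho)+\Omega,x\},\qquad\|\Omega\|\le\min\{e,C\operatorname{tr}x\}.\tag{16}$$

Put $\bar z_i=\operatorname{tr}(P_iX)/N_i\in[z_i^-,z_i^+]$ and $p_i=\omega\langle J(e_i)\otimes I_s,X\rangle$. Then

$$\rho_i=\sqrt{N_i}(\lambda_i-\bar z_i)-p_i,\qquad|p|^2\le Cx_{00}\operatorname{tr}x,\qquad\dot z_i^\pm=2z_i^\pm\Big(\lambda_i-\frac{p_i}{\sqrt{N_i}}-z_i^\pm\Big).\tag{17}$$

Finally, $\{\Pi G,X^-\}\in\mathbb B$ is orthogonal to $G-\Pi G$. Thus

$$\operatorname{tr}(GXG)\ge\operatorname{tr}(GX^-G)\ge\operatorname{tr}\big((\Pi G)X^-(\Pi G)\big)\ge s\omega^2\varsigma|\rho|^2,$$

where $\varsigma=x_{00}+\sum_{i,i'\ge1}x_{ii'}\rho_i\rho_{i'}/|\rho|^2\in[x_{00},\operatorname{tr}x]$. If $\rho=0$, take $\varsigma=x_{00}$. Since $|\rho|-|\rho|^2/g\le e$, we obtain

$$|\rho|\le-C\dot g/\varsigma+e.\tag{18}$$

### C.3 Phase I: Accumulation

Put $L=\log(1/\alpha)$ and $\rho_i^0(\tau)=\sqrt{N_i}\lambda_i\mathbf 1(\tau\le1/\lambda_i)$. By (2), $\omega\int_0^{1/\nu}|\rho^0|=1$. Define

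$$b(\tau)=2\omega\int_\tau^{1/\nu}|\rho^0|,\qquad D=\|X_\star^{\le\nu}\|_F>0,\qquad\mu=\min\{1,\min_i|\lambda_i/\nu-1|\}.$$

Let $\beta<\mu/4$ be a small positive number, fixed in Section C.4. Define $t_0<t_1$ by $b(t_0/L)=2\beta$ and $b(t_1/L)=\beta$. For small $\beta$ we have $2|\lambda_it-L|\ge\mu L$ on $[t_0,L/\nu]$ for all $i$. The constants below do not depend on $\beta$, provided that $\alpha$ is small in terms of $\beta$.

**The signal.** Put $\chi=L\alpha^{3\beta/4}$. Consider times $t\le t_1$ up to which $\operatorname{tr}x\le\alpha^{3\beta/4}$. Then $\int_0^t|p|\le C\chi$. Solving the linear equation for $1/z_i^\pm$ from (17) gives

$$z_i^\pm(t)=\frac{(1+O(\chi))\lambda_i}{1+(\lambda_i/(a_\pm\alpha^2)-1)\exp(-2\lambda_it)}.\tag{19}$$

Therefore

$$\rho_i\ge-C\chi,\qquad|\rho_i(t)-\rho_i^0(t/L)|\le C\exp(-2|\lambda_it-L|)+C\chi.\tag{20}$$

The last bound has integral at most $C$. By (15) and (16), $\operatorname{tr}x(t)\le C\alpha^{b(t/L)}\le C\alpha^\beta$. This improves the assumed bound on $\operatorname{tr}x$, so all these estimates hold on $[0,t_1]$.

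**The reservoir.** We now prove the matching lower bound. Let $u=(u_0,u')$ solve $\dot u=(\omega J(\rho)+\Omega)u$ from $u(0)=e_0$. Then $x_{00}\ge a_-\alpha^2u_0^2$.

Put $v=u'/u_0$. Let $\rho_+$ be the coordinatewise positive part of $\rho$, and let $\vartheta=\omega\rho_+\cdot v$. As long as $|v|\le2$ and $\min_iv_i\ge-1/L$, we have $\vartheta\ge-C/L$ and

$$\dot v=\omega\rho_+-\vartheta v+O(\chi),\qquad\frac d{dt}(|v|^2-1)=-2\vartheta(|v|^2-1)+O(\chi).$$

Since $t_1\le L/\nu$, Grönwall's inequality gives $v_i\ge-CL\chi$ and $|v|^2\le1+CL\chi$. The two conditions on $v$ therefore persist up to $t_1$.

It follows that $\psi=u_0+u'\cdot\rho^0/|\rho^0|$ is comparable to both $u_0$ and $|u|$, where $\rho^0$ is evaluated at $t/L$. Between the at most $d$ jumps of $\rho^0$,

$$\frac d{dt}\log\psi=\omega|\rho^0|+O(|\rho-\rho^0|+\chi).$$

Each jump changes $\log\psi$ by $O(1)$. Hence

$$c\,\alpha^{b(t/L)}\le x_{00}(t)\le\operatorname{tr}x(t)\le C\alpha^{b(t/L)}\qquad(t\le t_1).\tag{21}$$

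**The loss.** On $[t_0,t_1]$, (19) and (20) give $|\rho-\rho^0|+e\le C\chi$, and there $|\rho^0|=D$. At time $t_0$, (17) and (21) also give $0\le\rho_i\le\sqrt{N_i}\lambda_i+C\alpha^{2\beta}$ whenever $\lambda_i<\nu$. Thus

$$g(t_0)^2\le D^2+C\alpha^{2\beta}+C\chi^2=D^2+o(\alpha^\beta).$$

On $[t_1-1,t_1]$, (18) and (21) give $-\dot g\ge c\alpha^\beta$. So the nondecreasing function $h=D-g$ satisfies

$$h(t_1)\ge c\alpha^\beta\ge c'\operatorname{tr}x(t_1).\tag{22}$$

### C.4 Phase II: Absorption

Call an index $i\ge1$ weak if $\lambda_i<\nu$. By (19), weak indices have $\bar z_i\le C\alpha^\mu$ on $[0,t_1]$. Consider times $t\ge t_1$ up to which all weak indices have $\bar z_i\le\alpha^{\mu/2}$.

By (17), $g\ge D-|p|-C\alpha^{\mu/2}$. With (22), this gives $|p|\ge h/2$. Next, positivity of $x$, (16) and (18) give

$$\frac d{dt}\operatorname{tr}x\le2\omega\varsigma|\rho|+2e\operatorname{tr}x\le C\dot h+Ce\operatorname{tr}x.$$

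Grönwall's inequality, (15) and (22) yield $\operatorname{tr}x\le Ch$. Hence $x_{00}\ge c|p|^2/\operatorname{tr}x\ge c'h$, and (18) becomes $|\rho|\le C\dot h/h+e$. Integrating,

$$\int_{t_1}^t|\rho|\le C\log\frac D{h(t_1)}+C\le C\beta L+C.\tag{23}$$

By (16), weak indices satisfy $\bar z_i(t)\le C\alpha^{\mu-C\beta}$. Fix $\beta$ so that $C\beta<\mu/4$. This improves the assumed bound, which therefore holds for all time. Compressing the error to the weak eigenspaces gives

$$\|X(t)-X_\star\|_F\ge D-C\alpha^{\mu/2}\qquad\text{for all }t\ge0.$$

### C.5 From the flow to FGD

Fix $\alpha$. By (15) and (23), both $\|G\|$ and $g$ are integrable on $[0,\infty)$. So $U(t)$ converges to some $U_\infty$ with zero loss and $U_\infty U_\infty^*\succ0$.

We have $\|G\|_F^2\asymp g^2$, with constants given by the nonzero eigenvalues of $\mathsf H$. Thus $\|GU\|_F^2\asymp g^2$ in a ball around $U_\infty$. In this ball, for small $\eta$, each FGD step has length at most $C\eta g$ and multiplies $g$ by at most $1-c\eta$. Here $c$ and $C$ may depend on $\alpha$, but not on $\eta$.

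An iterate close enough to $U_\infty$ therefore travels a total distance of at most $Cg$, stays in the ball, and converges to zero loss. On bounded time intervals, FGD converges uniformly to the flow as $\eta\to0$. Together these facts give convergence uniformly over all time, which proves the theorem. ∎

## D Proofs of Corollary 1 and Proposition 1

**Corollary 1.** For almost every $\Xi$, (7) holds for all small $\alpha$. Let $\nu\downarrow0$ in Theorem 1. In Theorem 2 take $s=(kr)^2$, and let $\nu$ decrease to the least nonzero eigenvalue, so that $\Gamma_\nu\to\Gamma$. We obtain

$$\min\Big\{(1-20\varepsilon)\frac{\sqrt q}\Gamma,\frac{c(\varepsilon)}{\sqrt{kr^3}}\Big\}\le\delta_\star\le\frac{\sqrt q}\Gamma+\frac q{\Gamma^2}.\tag{24}$$

This proves part 1.

For part 2, suppose there are $p$ conjugate pairs of slices and $k-2p\in\{1,2\}$ self-conjugate slices. By the triangle inequality in (2), a conjugate pair of eigenvalues contributes at most $\sqrt2$, and a single eigenvalue at most $1$. These bounds are approached together when the free eigenvalues are widely separated. So

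$$\sup\Gamma=r(\sqrt2p+k-2p)=(1+o(1))kr/\sqrt2,$$

and (24) gives the claim.

For part 3, a dyadic interval containing $N$ eigenvalues contributes at most $2\sqrt N$ to $\Gamma$. At most $CD$ such intervals are occupied, so $\Gamma\le C\sqrt{krD}$ by Cauchy–Schwarz.

Conversely, at least $kr/2$ eigenvalues can be chosen freely. Spread them evenly over $1,\frac12,\dots,2^{1-D'}$, where $D'\asymp D$ is small enough to respect $\kappa$ and to use every value. The value $2^{-i}$ contributes at least $\frac12\sqrt{kr/(4D')}$ to (2) on $[2^{i-1},2^i]$. Hence $\Gamma\ge c\sqrt{krD}$. Now use (24) and $\delta_\star\le1$. ∎

**Proposition 1.** Let $0\ne Z\in\mathbb H$ satisfy $\mathsf HZ=0$. Write $Z=Z_1+Z_2+\cdots$, grouping the eigenvalues of each slice in blocks of $r$ by decreasing modulus. Then $\|Z_{a+1}\|_F\le\|Z_a\|_*/\sqrt r$, so

$$\|Z_1\|_F=\|(\mathsf H-I)Z\|_{(r)}\le\delta\big(\|Z_1\|_F+\|Z\|_*/\sqrt r\big).$$

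Therefore

$$\|Z_1\|_*\le\sqrt{kr}\,\|Z_1\|_F\le\frac{\delta\sqrt k}{1-\delta}\|Z\|_*\le\frac13\|Z\|_*.$$

Mirsky's inequality, $\|A+B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$, applied in each slice gives

$$\|X_\star+Z\|_*\ge\|X_\star\|_*+\|Z\|_*-2\|Z_1\|_*>\|X_\star\|_*.\qquad∎$$
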